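\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sd}{\mathsf{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with long-memory noise of finite rank: from a single product to the fractional Gaussian sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benhaddou and Liu (2018) develop a minimax theory of functional deconvolution under a fractional Gaussian sheet, and test it on a noise which is the product of two one-dimensional long-memory sequences. The two noises have the same covariance, and so does a normalized sum of any number $R$ of independent products. We ask how the minimax risk on an $N\times N$ grid depends on $R$. We find its exact order for all $1\le R\le\infty$, under $L^p$-loss with $1\le p\le 2$, over a range of Besov balls of mixed smoothness. If $R/N$ stays below one, the noise costs nothing and the rate is that of noiseless interpolation. The Gaussian rate holds if and only if $R/N$ stays above one. Near $R=N$ the risk has up to four regimes, and at $R=N$ it beats the Gaussian risk by a power of $\ln N$. The lower bounds rest on a logarithmic bound for the Fisher information of a product of two Gaussian matrices. The upper bounds are attained by predicting the low-frequency noise from the high-frequency data.\\

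\noindent{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08, 15A52}
\end{abstract}

\section{Introduction.}

Suppose that a real periodic function $f$ on $[0,1]^2$ is to be recovered from the blurred and noisy samples
\begin{equation}\label{model}
Y_{il}=q(i/N,l/N)+\sigma\xi_{il},\quad i,l=1,\dots,N,\qquad
\tilde q(m_1,m_2)=\tilde g(m_1,m_2)\tilde f(m_1,m_2).
\end{equation}
A tilde denotes Fourier coefficients, the multiplier $\tilde g$ is known, and $\sigma>0$ is fixed. The basic example is $q(t,x)=\int_0^1f(s,x)g(t-s)\,ds$. The errors have the following form.\\

\noindent{\bf Assumption A.1.} For a known $R\in\{1,2,\dots\}$,
\begin{equation}\label{noise}
\xi_{il}=R^{-1/2}\sum_{r=1}^Ru^{(r)}_iv^{(r)}_l .
\end{equation}
The sequences $u^{(r)}$ and $v^{(r)}$ are independent, centered, stationary and Gaussian. They have known spectral densities $\varrho_1$ and $\varrho_2$, respectively, with $\varrho_i(\lambda)\asymp|\lambda|^{\alpha_i-1}$ on $[-1/2,1/2]$ and $\alpha_i\in(0,1]$. The value $R=\infty$ stands for the Gaussian field with the same covariance.\\

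Fractional Gaussian noise with Hurst index $1-\alpha_i/2$ and fARIMA$(0,(1-\alpha_i)/2,0)$ sequences have such spectral densities. The covariance of $\xi$ does not depend on $R$.

Wavelet methods for deconvolution go back to Donoho (1995) and, in the periodic setting, Johnstone et al.\ (2004). Functional deconvolution was introduced by Pensky and Sapatinas (2009). Benhaddou, Pensky and Picard (2013) treated bivariate functions of mixed smoothness in white noise. Long memory was brought in by Wang (1997), Wishart (2013) and Benhaddou et al.\ (2014), and later for irregular and random designs by Benhaddou (2019, 2026). Schmidt-Hieber (2014) compared the discrete and continuous Gaussian experiments in one dimension. Throughout this literature, dependence enters the rates through the covariance of the errors.

The work closest to ours is Benhaddou and Liu (2018). They take the noise to be a fractional Brownian sheet, the continuous counterpart of $R=\infty$, and analyze the blur in the Fourier form \eqref{model}. In the dense case, and with the noise level that corresponds to \eqref{model}, their $L^p$-risk is, up to logarithmic factors, the $p$-th power of
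\begin{equation}\label{gauss}
\delta_\infty=\max\Big\{N^{-\frac{(\alpha_1+\alpha_2)s_1}{2s_1+2\nu+\alpha_1}},\ N^{-\frac{(\alpha_1+\alpha_2)s_2}{2s_2+\alpha_2}}\Big\}.
\end{equation}
Here $s_1,s_2$ are the smoothness indices of $f$ and $\nu$ is the degree of ill-posedness. In their simulation study, however, the errors are generated by multiplying two fARIMA sequences, which is the case $R=1$. This raises a question that we have not seen asked. Is the problem with the simulated noise as hard as the Gaussian one, and if it is not, how many products have to be added before it becomes so?

The aim of this paper is to answer the question for every $R$. Put
\begin{equation}\label{kLT}
k=\max(N-R,1),\qquad L=\ln\Big(e+\frac{N}{1+|N-R|}\Big),\qquad T=N^{\alpha_1+\alpha_2}L .
\end{equation}
The minimax error turns out to have the order of the approximation error on the union of two sets of frequencies. One is the usual hyperbolic cross, computed as if the noise variance had been divided by $L$. The other is the square $[1,k]^2$. In particular, for $R\le N/2$ the rate is $N^{-\min(s_1,s_2)}$, whatever the memory and the blur, and the rate \eqref{gauss} requires $\liminf R/N>1$. For $R=\infty$ our bounds also remove the logarithmic gap in \eqref{gauss}, except on one boundary.

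That a low-rank nuisance can be removed with the help of signal-free rows and columns is not a new idea. The prediction of one block of a matrix by $BD^+C$ is the basis of bi-cross-validation (Owen and Perry (2009)). It also underlies the removal of unwanted variation by negative controls (Gagnon-Bartsch and Speed (2012), Gerard and Stephens (2017)). We borrow this device and use high frequencies as controls. The difficulties are that our controls contain some signal, that the transition occurs at $R=N-o(N)$, where $D$ is badly conditioned, and that the lower bounds must handle a non-Gaussian noise which has no density when $R<N$.

Section 2 constructs the estimator. Section 3 states the lower and upper bounds. Section 4 returns to the noise of the simulation study and works out an example. Section 5 contains the proofs.

\section{Estimation Algorithm.}

Throughout, $N$ is sufficiently large. The constants in $\lesssim$ and $\asymp$ do not depend on $N$, $R$ or $f$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $D^+$ is the Moore--Penrose inverse. A random vector or matrix is called standard if its entries are independent $N(0,1)$.\\

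\noindent{\bf Assumption A.2.} One has $\tilde g(-m_1,-m_2)=\overline{\tilde g(m_1,m_2)}$, and $|\tilde g(m_1,m_2)|\asymp(1+|m_1|)^{-\nu}$ for some $\nu\ge0$.\\

Let $\psi_{j,h}$, $j\ge0$, $0\le h<2^j$, be the periodized Meyer wavelets, and let $\psi_{-1,0}=1$.\\

\noindent{\bf Assumption A.3.} For some $s_1,s_2>1/2$, $2\le p_1\le\infty$, $1\le p_2\le\infty$ and $A>0$, the function $f$ lies in the ball $B=B^{s_1,s_2}_{p_1,p_2}(A)$ defined by
\[
\Big(\sum_{j_1,j_2}2^{(j_1s_1^*+j_2s_2^*)p_2}\Big(\sum_{h_1,h_2}|\langle f,\psi_{j_1,h_1}\otimes\psi_{j_2,h_2}\rangle|^{p_1}\Big)^{p_2/p_1}\Big)^{1/p_2}\le A,
\qquad s_i^*=s_i+\frac12-\frac1{p_1}.
\]

Set
\[
\beta_1=2\nu+\alpha_1,\qquad\beta_2=\alpha_2,\qquad\gamma_i=2s_i+\beta_i,\qquad
\varepsilon=\sigma N^{-(\alpha_1+\alpha_2)/2},\qquad\rho=\varepsilon/\sqrt R .
\]
With $c_0=\min(s_1,s_2)-1/2>0$, one has
\begin{equation}\label{slack}
\min(\gamma_1,\ \gamma_2,\ \gamma_1+\gamma_2-2)\ge\alpha_1+\alpha_2+2c_0 .
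\end{equation}

Let $\varphi_1=1$, $\varphi_{2l}(t)=\sqrt2\cos2\pi lt$ and $\varphi_{2l+1}(t)=\sqrt2\sin2\pi lt$. The matrix $\Phi=(\varphi_l(i/N))_{i,l\le N}$ has nonzero orthogonal columns. Let $\Gamma_i$ be the $N\times N$ Toeplitz covariance matrix of $\varrho_i$, and define
\[
\Lambda_i=\operatorname{diag}\big(l^{(1-\alpha_i)/2}\big)_{l\le N},\qquad
\Omega_i=N^{\alpha_i}\Lambda_i\Phi^{-1}\Gamma_i\Phi^{-\top}\Lambda_i,\qquad
z=\Lambda_1\Phi^{-1}Y\Phi^{-\top}\Lambda_2,\qquad\vartheta=\EE z .
\]
For finite $R$, there are independent standard $N\times R$ matrices $\mathbf U$ and $\mathbf V$ such that
\begin{equation}\label{z}
z=\vartheta+\rho\,\Omega_1^{1/2}\mathbf U\mathbf V^\top\Omega_2^{1/2}.
\end{equation}

\begin{lemma}\label{lem:cov}
Under A.1, all eigenvalues of $\Omega_1$ and $\Omega_2$ are $\asymp1$.
\end{lemma}

Given an $N\times N$ matrix $\vartheta'$, let $\mathcal F\vartheta'$ be the function whose blurred version is the trigonometric polynomial $\sum_{i,l\le N}(\Lambda_1^{-1}\vartheta'\Lambda_2^{-1})_{il}\,\varphi_i\otimes\varphi_l$. By A.2,
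\begin{equation}\label{loss}
\|\mathcal F\vartheta'\|_2^2\asymp\sum_{i,l\le N}i^{\beta_1-1}l^{\beta_2-1}(\vartheta'_{il})^2 .
\end{equation}

We estimate $\vartheta$ one entry at a time. Fix a cutoff $m$, an entry $(i,l)$ with $i,l\le m$, and integers $n,n'\le N-m-1$. Choose an $n\times N$ matrix $B_1$ whose first $m$ columns vanish and which satisfies $B_1\Omega_1B_1^\top=I$ and $B_1\Omega_1e_i=0$. Put $c_1=(\Omega_1)_{ii}^{-1/2}e_i$. Define an $n'\times N$ matrix $B_2$ and a vector $c_2$ in the same way from $\Omega_2$ and $e_l$. Then
\begin{equation}\label{canon}
\begin{pmatrix}y_0&y_r^\top\\ y_c&D\end{pmatrix}
:=\begin{pmatrix}c_1^\top\\ B_1\end{pmatrix}z\begin{pmatrix}c_2&B_2^\top\end{pmatrix}
=\begin{pmatrix}\theta_0&\theta_r^\top\\ \theta_c&\Delta\end{pmatrix}
+\rho\begin{pmatrix}u^\top\\ U\end{pmatrix}\begin{pmatrix}v&V^\top\end{pmatrix},
\end{equation}
where $u,v\in\RR^R$, $U\in\RR^{n\times R}$ and $V\in\RR^{n'\times R}$ are independent and standard. By Lemma \ref{lem:cov},
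\begin{equation}\label{tails}
\|\theta_r\|^2\lesssim\sum_{l'>m}\vartheta_{il'}^2,\qquad
\|\theta_c\|^2\lesssim\sum_{i'>m}\vartheta_{i'l}^2,\qquad
\|\Delta\|_F^2\lesssim\sum_{i',l'>m}\vartheta_{i'l'}^2 .
\end{equation}
Our estimators of $\vartheta_{il}=\sqrt{(\Omega_1)_{ii}(\Omega_2)_{ll}}\,\theta_0$ have the form
\begin{equation}\label{est}
\widehat\vartheta_{il}=\sqrt{(\Omega_1)_{ii}(\Omega_2)_{ll}}\ (y_0-y_r^\top Hy_c),
\end{equation}
with one of two choices of the $n'\times n$ matrix $H$.\\

\noindent{\bf Rule I (averaged regressions).} Let $\eta=c_0/(8\gamma_1+8\gamma_2)$ and $m=\min\{N,\max(|N-R|,\lceil N^{1-\eta}\rceil)\}$. If $m>N/8$, which includes $R=\infty$, simply take $\widehat\vartheta_{il}=z_{il}$. Otherwise put
\[
n=n'=N-m-1,\qquad\ell=\lfloor\log_2(N/m)\rfloor-2,\qquad n_j=N-2^{j+1}m,\quad j=1,\dots,\ell .
\]
Let $D_j$ consist of the first $n_j$ columns of $D$, and let $H_j$ be $D_j^+$ completed by zero rows. Use \eqref{est} with $H=\ell^{-1}\sum_jH_j$.

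\begin{lemma}\label{lem:I}
Under A.1--A.3, there is an event $\mathcal A$ with $\Pr(\mathcal A^c)\lesssim e^{-c\sqrt N}$, $c>0$, such that Rule I satisfies
\[
\EE\big[(\widehat\vartheta_{il}-\vartheta_{il})^2\,\II(\mathcal A)\big]\lesssim\varepsilon^2/L=\sigma^2/T\qquad\text{for all } i,l\le m .
\]
\end{lemma}

Each single regression has error variance of order $\varepsilon^2$, as $z_{il}$ does. The gain comes from the geometric decay of the correlations between the $\ell$ errors.\\

\noindent{\bf Rule II (cancellation).} Suppose that $k=N-R$ exceeds a large absolute constant. Let $m$ be the largest power of two not exceeding $k/4$, and put $n=R+2m$ and $n'=R+m$. For a parameter $\kappa>0$, use \eqref{est} with
\[
H=(D+\tau W)^+,\qquad\tau=\kappa m/N,
\]
where $W$ is a standard $n\times n'$ matrix drawn independently of the data. The added noise acts as a ridge penalty, as in Bishop (1995).

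\begin{lemma}\label{lem:II}
Put $(\sr,\sfc,\sd)=(m\kappa^2)^{-1}(\|\theta_r\|^2,\|\theta_c\|^2,\|\Delta\|_F^2)$. Under A.1, if $\kappa\lesssim\varepsilon$ and $\sd\lesssim1$, then Rule II satisfies
\[
\EE(\widehat\vartheta_{il}-\vartheta_{il})^2\lesssim\kappa^2\big[(1+\sr)(1+\sfc)+m\,\sr\,\sfc\,\sd\big].
\]
\end{lemma}

The noise level does not appear in this bound.

It remains to assign a rule to each entry. In this construction, in formula \eqref{explicit} and in the proof of Theorem \ref{th:up}, we assume that
\begin{equation}\label{order}
s_1/\beta_1\le s_2/\beta_2,\qquad\text{equivalently}\qquad s_1/\gamma_1\le s_2/\gamma_2 .
\end{equation}
In the opposite case, transpose $z$ and exchange $(s_1,\beta_1,\gamma_1)$ with $(s_2,\beta_2,\gamma_2)$. For dyadic $a,b\in\{1,2,4,\dots\}$ let $I_a=[a,2a)$. With $m$ as in Rule II, put
\begin{align*}
e_T(a,b)&=\min\big\{a^{-2s_1}b^{-2s_2},\ a^{\beta_1}b^{\beta_2}/T\big\},\\
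e'(a,b)&=a^{\beta_1}b^{\beta_2}m^{-\gamma_1}+a^{-2s_1}m^{-2s_2}(b/m)^{\beta_2}+a^{-2s_1}(bm)^{-2s_2}.
\end{align*}
The entries of $\vartheta$ in the block $I_a\times I_b$ are estimated as follows.
\begin{enumerate}
\item If $k>T^{1/\gamma_1}$, $2\max(a,b)\le m$ and $e'(a,b)\le e_T(a,b)$, use Rule II with $\kappa^2=m^{-\gamma_1}$.
\item Otherwise, if $a^{\gamma_1}b^{\gamma_2}\le T$, use Rule I. This is allowed because $2T^{1/\gamma_i}\le N^{1-\eta}$ by \eqref{slack}.
\item Otherwise, use zero.
\end{enumerate}
The estimator $\widehat f$ is the projection of $\mathcal F\widehat\vartheta$ onto the centered $L^2$-ball of radius $\sup_{f\in B}\|f\|_2$. By convexity of the loss, averaging over the auxiliary matrices $W$ gives a nonrandomized estimator which is at least as good.

\section{Convergence rates and asymptotic optimality.}

Denote the minimax $L^p$-risk by
\[
\mathcal R_{N,R}=\inf_{\check f}\ \sup_{f\in B}\ \EE\|\check f-f\|_p^p,
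\]
where $\check f$ runs over all estimators. With $k$ and $T$ as in \eqref{kLT}, define
\begin{equation}\label{delta}
\delta=\max\big\{a^{-s_1}b^{-s_2}:\ a,b\in[1,\infty),\ \ \max(a,b)\ge k,\ \ a^{\gamma_1}b^{\gamma_2}\ge T\big\}.
\end{equation}
Under \eqref{order}, this is
\begin{equation}\label{explicit}
\delta=\begin{cases}
T^{-s_1/\gamma_1},&\text{if } k\le T^{1/\gamma_1},\\[2pt]
\max\big\{k^{-s_1},\ k^{-s_2}\min(1,k^{\gamma_2}/T)^{s_1/\gamma_1}\big\},&\text{if } k>T^{1/\gamma_1}.
\end{cases}
\end{equation}

\begin{theorem}\label{th:low}
Let A.1--A.3 hold and let $1\le p<\infty$. Then, uniformly in $1\le R\le\infty$,
\[
\mathcal R_{N,R}\gtrsim\delta^p .
\]
\end{theorem}

The upper bounds use Lemmas \ref{lem:I} and \ref{lem:II} together with the following control of the sampled signal.

\begin{lemma}\label{lem:sig}
Under A.2 and A.3, for all dyadic $a,b\le N$,
\[
\sum_{i\in I_a,\ l\in I_b}\vartheta_{il}^2\lesssim a^{1-\gamma_1}b^{1-\gamma_2},
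\qquad\text{and}\qquad\|\mathcal F\vartheta-f\|_2\lesssim N^{-\min(s_1,s_2)} .
\]
\end{lemma}

\begin{theorem}\label{th:up}
Let A.1--A.3 hold, let $1\le p\le2$, and let $s_i+\beta_i\ge1$ for $i=1,2$. Then, uniformly in $1\le R\le\infty$,
\[
\sup_{f\in B}\EE\|\widehat f-f\|_p^p\lesssim\delta^p(\ln N)^{\chi p/2},\qquad\chi=\II(s_1/\beta_1=s_2/\beta_2).
\]
In particular, $\mathcal R_{N,R}\asymp\delta^p$ whenever $s_1/\beta_1\ne s_2/\beta_2$.
\end{theorem}

\begin{corollary}\label{cor}
Let the conditions of Theorem \ref{th:up} hold with $\chi=0$, and let $R=R_N$.
\begin{enumerate}
\item[(i)] If $\limsup R/N<1$, then $\mathcal R_{N,R}\asymp N^{-p\min(s_1,s_2)}$.
\item[(ii)] If $R=N$, then $\mathcal R_{N,R}\asymp\delta_\infty^p(\ln N)^{-p\min(s_1/\gamma_1,\,s_2/\gamma_2)}$.
\item[(iii)] $\mathcal R_{N,R}\asymp\delta_\infty^p$ if and only if $\liminf R/N>1$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cor}.} If $k\asymp N$, then $(k,1)$ and $(1,k)$ are feasible in \eqref{delta} by \eqref{slack}, which gives (i). For $R\ge N$ the first line of \eqref{explicit} applies, which gives (ii) and the sufficiency in (iii). If $\liminf R/N\le1$, then along a subsequence either $k\asymp N$ or $L\to\infty$. In both cases $\delta=o(\delta_\infty)$. $\Box$

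\begin{remark}
The condition $s_i+\beta_i\ge1$ holds whenever $s_i\ge1$ or $\alpha_i\ge1/2$. It is used only for the last term in Lemma \ref{lem:II}, so it is not needed in the first case of \eqref{explicit}. We do not know whether it can be dropped in the second case. We do not treat $p_1<2$ or upper bounds for $p>2$. Unlike the thresholding estimator of Benhaddou and Liu (2018), $\widehat f$ is not adaptive.
\end{remark}

\begin{remark}
For $R=\infty$ the maximum in \eqref{delta} is attained with $a=1$ or $b=1$, so the rate is that of a univariate problem. If \eqref{order} is strict and $s_1>s_2$, there is a range of $k$ in which the maximum is attained where the square meets the hyperbolic cross. The test functions in the lower bound then oscillate rapidly in both variables, and the rate involves both $s_1$ and $s_2$.
\end{remark}

\begin{remark}
The factor $L$ has a counterpart in free probability. The limiting density of the singular values of a product of two square Gaussian matrices behaves like $x^{-1/3}$ at zero (see Burda et al.\ (2011)). Voiculescu's (1993) free Fisher information is proportional to the integral of the cubed density, so it diverges logarithmically. The proofs do not use this analogy.
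\end{remark}

\section{The noise of the simulation study.}

By Corollary \ref{cor}, the minimax risk under the product noise $R=1$ is polynomially smaller than the Gaussian one, and its order does not depend on $\alpha_1$, $\alpha_2$ or $\nu$. A loss of accuracy under stronger memory, observed with this noise, therefore reflects the estimator that is being tested and not the minimax rate.

Linear methods cannot reveal the difference. The mean integrated squared error of a linear estimator depends only on the first two moments of the data, so it is the same for all $R$. By Theorem \ref{th:low} with $R=\infty$, its supremum over $B$ is $\gtrsim\delta_\infty^2$. Limit theorems for partial sums do not reveal it either. The normalized partial sums of \eqref{noise} are normalized sums of $R$ independent products of Gaussian variables with bounded variances. By Lyapunov's theorem, their finite-dimensional limits are those of the Gaussian field as soon as $R\to\infty$. This includes $R=\lfloor N/2\rfloor$, for which the noise costs nothing.

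As an illustration, take $\nu=1/2$ and $(\alpha_1,\alpha_2)=(0.4,0.2)$, which are among the values used by Benhaddou and Liu (2018), and let $(s_1,s_2)=(2,1)$. Then $T=N^{3/5}L$, $\gamma_1=27/5$ and $\gamma_2=11/5$. All four regimes occur:
\[
\mathcal R_{N,R}^{1/p}\asymp\begin{cases}
T^{-10/27},&k\le T^{5/27},\\
k^{-2},&T^{5/27}\le k\le T^{10/49},\\
k^{-5/27}\,T^{-10/27},&T^{10/49}\le k\le T^{5/11},\\
k^{-1},&k\ge T^{5/11}.
\end{cases}
\]
The minimax mean integrated squared error is of order $N^{-2}$ for $R=1$, of order $N^{-4/9}(\ln N)^{-20/27}$ for $R=N$, and of order $N^{-4/9}$ for $R\ge2N$.

\section{Proofs.}

We use four standard facts. In the first two, $G$ is a standard $n\times n'$ matrix with $n\ge n'$.
\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt{n'}+t$ of $\sqrt n$ (Davidson and Szarek (2001), Theorem II.13).
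\item[(F2)] For fixed $x$, the variable $x^\top(G^\top G)^{-1}x$ has the law of $\|x\|^2/\chi^2_{n-n'+1}$ (Muirhead (1982), Section 3.2).
\item[(F3)] For $j\ge0$, the frequencies of $\psi_{j,h}$ have absolute value in $[2^j/3,2^{j+2}/3]$, and $\sum_h|\psi_{j,h}(t)|\lesssim2^{j/2}$ (Meyer (1992), Chapter 3).
\item[(F4)] Let $q$ be a linear combination of $\varphi_i\otimes\varphi_l$ with $i\le a$ and $l\le b$. Then the matrix $\Phi^{-1}(q(i/N,l/N))_{i,l}\Phi^{-\top}$ vanishes outside its first $a$ rows and $b$ columns, and its Frobenius norm is $\lesssim(1+a/N)^{1/2}(1+b/N)^{1/2}\|q\|_2$. If $a,b\le N$, it is the coefficient matrix of $q$.
\end{enumerate}
Fact (F4) is aliasing. On the grid, each $\varphi_i$ with $i>N$ equals $c\varphi_{i'}$ for some $i'\le N$ and $|c|\le\sqrt2$, and each $i'$ arises with $c\ne0$ from $O(1+a/N)$ indices $i\le a$.

\subsection{Proof of the lower bounds.}

The main step is the following bound on Fisher information. Its proof uses Gaussian integration by parts along the vector field of least norm, as in the Malliavin calculus (see Nualart (2006)), and a resolvent identity of Stein--Haff type (Haff (1979)).

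\begin{lemma}\label{lem:fisher}
Let $U\in\RR^{n\times r}$ and $V\in\RR^{n'\times r}$ be independent and standard, with $n'\le n\le r$ and $d=r-n'\ge10$. Put $X=UV^\top$. There is a random matrix $S=S(U,V)$ such that, for every $\Delta\in\RR^{n\times n'}$ and every bounded smooth $\phi$ with bounded gradient,
\[
\EE\langle\nabla\phi(X),\Delta\rangle=\EE\,\phi(X)\langle S,\Delta\rangle,\qquad
\EE\langle S,\Delta\rangle^2\le\frac{Cn}{n'r}\,\ln\Big(e+\frac nd\Big)\|\Delta\|_F^2 ,
\]
where $C$ is an absolute constant.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:fisher}.} Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $UU^\top$ and $VV^\top$. Put $F_U(t)=\sum_i(\lambda_i+t)^{-1}$ and $F_V(t)=\sum_j(\mu_j+t)^{-1}$.

\underline{Construction of $S$.} For $\tau>0$, let $\Xi$ solve $UU^\top\Xi+\Xi VV^\top+\tau\Xi=\Delta$. It is a smooth function of $(U,V)$ with polynomially bounded derivatives. The derivative of $X$ along the vector field $(\Xi V,\Xi^\top U)$ is $\Delta-\tau\Xi$. Gaussian integration by parts gives
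\begin{equation}\label{ibp}
\EE\langle\nabla\phi(X),\Delta-\tau\Xi\rangle
=\EE\,\phi(X)\big[2\langle\Xi,X\rangle-\dv_U(\Xi V)-\dv_V(\Xi^\top U)\big].
\end{equation}
The bracket is linear in $\Delta$, and we write it as $\langle S_\tau,\Delta\rangle$. To evaluate it at a given point, use orthonormal coordinates in which $UU^\top$ and $VV^\top$ are diagonal, and put $h_{ij}=(\lambda_i+\mu_j+\tau)^{-1}$. Then $\Xi_{ij}=h_{ij}\Delta_{ij}$. Differentiating the equation for $\Xi$ gives
\[
\partial\Xi_{ij}/\partial U_{ic}=-h_{ij}\big[(U^\top\Xi)_{cj}+U_{ic}\Xi_{ij}\big].
\]
Multiply by $V_{jc}$ and sum over $i,j,c$ to obtain
\[
-\dv_U(\Xi V)=\sum_{i,j}X_{ij}\Xi_{ij}\Big(h_{ij}+\sum_{i'}h_{i'j}\Big).
\]
The other divergence is symmetric. Hence, in these coordinates,
\[
(S_\tau)_{ij}=X_{ij}h_{ij}\Big(2+2h_{ij}+\sum_{i'}h_{i'j}+\sum_{j'}h_{ij'}\Big).
\]
As $\tau\downarrow0$, $S_\tau$ converges almost surely to a matrix $S$, and
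\[
|(S_\tau)_{ij}|\le|S_{ij}|\le\frac{2|X_{ij}|}{\lambda_i+\mu_j}\big(1+F_U(\mu_j)+F_V(\lambda_i)\big).
\]
Also $\tau\Xi\to0$ and $\|\tau\Xi\|_F\le\|\Delta\|_F$. Once we show that $\EE\|S\|_F^2<\infty$, the identity in the lemma follows from \eqref{ibp} by dominated convergence.

The right singular vectors of $U$ and of $V$ are uniformly distributed, and are independent of each other and of the singular values. Thus $\EE[X_{ij}^2\mid\lambda,\mu]=\lambda_i\mu_j/r$ in the above coordinates. Using $\sum_i\lambda_i\mu_j(\lambda_i+\mu_j)^{-2}\le\mu_jF_U(\mu_j)$ and the symmetric inequality, we get
\begin{equation}\label{S2}
\EE\|S\|_F^2\lesssim\frac1r\,\EE\Big[nn'+\sum_j\mu_jF_U(\mu_j)^3+\sum_i\lambda_iF_V(\lambda_i)^3\Big].
\end{equation}

\underline{Moments of the traces.} Fix $t>0$, and put $Z=(UU^\top+t)^{-1}$ and $F=F_U(t)=\tr Z$. Then $\langle U,ZU\rangle=n-tF\le n$. Direct differentiation gives
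\begin{align*}
\dv(ZU)&=rF-F(n-tF)-\tr(Z^2UU^\top)\ge(r-n-1)F+tF^2,\\
\langle\nabla F^2,ZU\rangle&=-4F\tr(Z^3UU^\top)\ge-4F^3 .
\end{align*}
Integration by parts for the field $F^2ZU$ therefore yields
\[
n\,\EE F^2\ge(r-n-5)\,\EE F^3+t\,\EE F^4 .
\]
Since $r\ge n$, it follows that $\|F_U(t)\|_{L^4}\le\sqrt{n/t}+5/t$. For $V$, the same inequality holds with $n'$ in place of $n$, and $r-n'-5\ge d/2$. With $t_0=d^2/n$, this gives
\[
\|F_V(t)\|_{L^3}\le\min\big(2n/d,\sqrt{n/t}\big)\lesssim\sqrt{n/(t+t_0)} .
\]

\underline{Conclusion.} By the independence of $U$ and $V$, the expectation in \eqref{S2} is
\[
\lesssim n^2+\EE\sum_j\mu_j^{-2}+n^{3/2}\,\EE\Big[\sum_j\mu_j^{-1/2}+\sum_i(\lambda_i+t_0)^{-1/2}\Big].
\]
The second term is at most $\EE F_V(0)^2\le(2n/d)^2\le n^2$. The last bracket equals
\[
\frac1\pi\int_0^\infty\big[F_V(t)+F_U(t+t_0)\big]t^{-1/2}\,dt .
\]
Both traces are at most $n/t$. Since $t_0\ge100/n$, both also have mean $\lesssim\sqrt{n/(t+t_0)}$. Splitting the integral at $t=n$ shows that its mean is $\lesssim\sqrt n\ln(e+n/d)$. Therefore $\EE\|S\|_F^2\lesssim r^{-1}n^2\ln(e+n/d)$.

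Finally, $S(O_1U,O_2V)=O_1S(U,V)O_2^\top$ for orthogonal $O_1$ and $O_2$. Hence $\EE\langle S,\Delta\rangle^2=\|\Delta\|_F^2\,\EE\|S\|_F^2/(nn')$. $\Box$\\

\noindent{\bf Proof of Theorem \ref{th:low}.} We adapt the proof of the van Trees inequality (see Gill and Levit (1995)), using only the directions in which the noise can move. By Jensen's inequality it suffices to take $p=1$.

We may assume that $|N-R|\ge10$. Otherwise, reveal to the statistician all but the first $N-10$ terms of \eqref{noise}. This cannot increase the risk, and it changes $\sigma$, $k$, $L$ and $\delta$ by bounded factors.

\underline{The noise.} The data are equivalent to $y=\Omega_1^{-1/2}z\Omega_2^{-1/2}$. Put $\theta=\Omega_1^{-1/2}\vartheta\Omega_2^{-1/2}$. In law,
\[
y=\theta+\rho XO^\top ,
\]
with the following choices.
\begin{itemize}
\item If $N<R<\infty$, then $O=I$ and $X$ is as in Lemma \ref{lem:fisher} with $(n,n',r)=(N,N,R)$.
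\item If $R<N$, then $X$ is as in Lemma \ref{lem:fisher} with $(n,n',r)=(N,R,N)$, and $O$ is an independent, uniformly distributed $N\times R$ matrix with orthonormal columns. Indeed, given $\mathbf V$, the rows of $\mathbf U\mathbf V^\top$ are independent $N(0,\mathbf V\mathbf V^\top)$, and $\mathbf V\mathbf V^\top$ has the law of $OVV^\top O^\top$ for a standard $R\times N$ matrix $V$.
\item If $R=\infty$, then $O=I$, $X$ is standard, $S=X$, and $\rho$ is read as $\varepsilon$.
\end{itemize}
In all cases the identity of Lemma \ref{lem:fisher} holds, $I-OO^\top$ has rank at most $k$, and
\begin{equation}\label{info}
\rho^{-2}\,\EE\langle S,\Delta\rangle^2\lesssim T\|\Delta\|_F^2 .
\end{equation}

\underline{The test functions.} By \eqref{slack}, the points $(N,1)$ and $(1,N)$ are feasible in \eqref{delta}. So the maximum is attained in $[1,N]^2$. Enlarging a maximizer by bounded factors, we find $a=2^{j_1}\le16N$ and $b=2^{j_2}\le16N$ with
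\[
a^{-s_1}b^{-s_2}\asymp\delta,\qquad a^{\gamma_1}b^{\gamma_2}\ge T,\qquad\max(a,b)\ge8k .
\]
Assume that $b\ge8k$. In the other case, apply the same argument to $y^\top$, whose noise has the same law. For $w\in\RR^{ab}$ define
\[
f_w=Aa^{-s_1-1/2}b^{-s_2-1/2}\sum_{h_1,h_2}w_{h_1h_2}\,\psi_{j_1,h_1}\otimes\psi_{j_2,h_2}.
\]
Then $f_w\in B$ for $w\in[-1,1]^{ab}$. The corresponding matrix $\theta(w)$ is linear in $w$. By A.2, (F3), (F4) and Lemma \ref{lem:cov},
\begin{equation}\label{thetaw}
\|\theta(w)\|_F^2\lesssim a^{1-\beta_1}b^{1-\beta_2}\|f_w\|_2^2\lesssim a^{-\gamma_1}b^{-\gamma_2}\|w\|^2\le\|w\|^2/T .
\end{equation}
By (F3), the blurred functions involve at most $4a$ frequencies in $t$. So the columns of all the matrices $\theta(w)$ lie in one space of dimension at most $4a$. Consequently the subspace
\[
\mathcal D=\{e\in\RR^{ab}:\ \theta(e)(I-OO^\top)=0\}
\]
has dimension at least $ab-4ak\ge ab/2$.

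\underline{The Bayes risk.} Let the coordinates of $w$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and independent of the noise. Let $\varsigma$ be the vector with coordinates $\pi\tan(\pi w_{h_1h_2}/2)$. Then $\EE\,w\varsigma^\top=I$ and $\EE\,\varsigma\varsigma^\top=\pi^2I$.

Condition on $O$, and fix a unit vector $e\in\mathcal D$. Since $\theta(e)=\theta(e)OO^\top$, moving $w$ along $e$ has the same effect on $y$ as moving $X$ along $\rho^{-1}\theta(e)O$. For smooth compactly supported $\phi$, integration by parts in $w$ and in $X$ thus gives
\[
\EE\,\phi(y)\langle\varsigma,e\rangle=\EE\langle\nabla\phi(y),\theta(e)\rangle=\rho^{-1}\EE\,\phi(y)\langle S,\theta(e)O\rangle .
\]
Hence $Z_e=\langle\varsigma,e\rangle-\rho^{-1}\langle S,\theta(e)O\rangle$ satisfies $\EE[Z_e\mid y]=0$. Moreover $\EE\langle w,e\rangle Z_e=1$, and $\EE Z_e^2\lesssim1$ by \eqref{info} and \eqref{thetaw}.

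For any bounded estimator $\check w$ we obtain $\EE\langle w-\check w,e\rangle Z_e=1$. By the Cauchy--Schwarz inequality, $\EE\langle w-\check w,e\rangle^2\gtrsim1$. Summing over an orthonormal basis of $\mathcal D$ and averaging over $O$ gives $\EE\|\check w-w\|^2\gtrsim ab$.

Given $\check f$, let $\check w$ be its wavelet coefficients at level $(j_1,j_2)$, divided by $Aa^{-s_1-1/2}b^{-s_2-1/2}$ and truncated to $[-1,1]$. By (F3),
\[
\|\check w-w\|^2\le2\sum_{h_1,h_2}|\check w_{h_1h_2}-w_{h_1h_2}|\lesssim a^{s_1+1}b^{s_2+1}\|\check f-f_w\|_1 .
\]
Therefore $\EE\|\check f-f_w\|_1\gtrsim a^{-s_1}b^{-s_2}\asymp\delta$. $\Box$

\subsection{Proof of the upper bounds.}

\noindent{\bf Proof of Lemma \ref{lem:cov}.} This is a weighted inequality of Marcinkiewicz--Zygmund type, and we include a proof for completeness. Drop the subscript $i$. For $x\in\RR^N$ put $P(\lambda)=\sum_lx_le^{-2\pi\mathrm il\lambda}$. Let $\mu_0$ be Lebesgue measure on $(-1/2,1/2]$, and let $\mu_1$ be the uniform probability on the multiples of $1/N$ in this interval. Then
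\[
x^\top\Gamma x\asymp\int|P|^2|\lambda|^{\alpha-1}d\mu_0,\qquad
N^{-\alpha}\|\Lambda^{-1}\Phi^\top x\|^2\asymp\int|P|^2(|\lambda|+1/N)^{\alpha-1}d\mu_1 ,
\]
and we must show that the two integrals are comparable. For $\alpha=1$ this is Parseval's identity.

Let $\alpha<1$, $J=\lceil\log_2N\rceil$ and $\mathcal B_j=\{|\lambda|\le2^{-j}\}$. The integrals are comparable to $\mathcal E(\mu_0)$ and $\mathcal E(\mu_1)$, where
\[
\mathcal E(\mu)=\sum_j2^{j(1-\alpha)}\int_{\mathcal B_j}|P|^2d\mu .
\]
The sum runs over $j\ge1$ for $\mu_0$ and over $1\le j\le J$ for $\mu_1$. In these ranges $\mu(\mathcal B_j)\lesssim2^{-j}$.

Let $\{\mu,\mu'\}=\{\mu_0,\mu_1\}$ in either order, and let $\mathcal K(\lambda)=\sum_{l=1}^Ne^{-2\pi\mathrm il\lambda}$. The $N$ exponentials are orthonormal for both measures. Hence the operator from $L^2(\mu)$ to $L^2(\mu')$ with kernel $\mathcal K(\lambda-\lambda')$ is a contraction which reproduces $P$.

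Put $\mathcal C_h=\mathcal B_h\setminus\mathcal B_{h+1}$ for $1\le h<J$ and $\mathcal C_J=\mathcal B_J$, and let $P_h^2=\int_{\mathcal C_h}|P|^2d\mu$. For $j\ge h+2$ the kernel is $O(2^h)$ on $\mathcal B_j\times\mathcal C_h$, so its Hilbert--Schmidt norm there is $O(2^{(h-j)/2})$. It follows that
\[
2^{j(1-\alpha)/2}\Big(\int_{\mathcal B_j}|P|^2d\mu'\Big)^{1/2}
\lesssim\sum_{h=1}^J2^{(j-h)(1-\alpha)/2-(j-h)_+/2}\ 2^{h(1-\alpha)/2}P_h .
\]
The first factor in the sum is summable over $j-h\in\mathbb Z$, because $0<\alpha<1$. Young's inequality gives $\mathcal E(\mu')\lesssim\sum_h2^{h(1-\alpha)}P_h^2\le\mathcal E(\mu)$. $\Box$\\

\noindent{\bf Proof of Lemma \ref{lem:sig}.} Since $p_1\ge2$, the wavelet coefficients of $f$ at level $(j_1,j_2)$ have $\ell^2$-norm $\lesssim2^{-j_1s_1-j_2s_2}$. For dyadic $a',b'$, let $q_{a',b'}$ be the part of the trigonometric series of $q$ with indices in $I_{a'}\times I_{b'}$. By (F3) and A.2,
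\[
\|q_{a',b'}\|_2\lesssim(a')^{-s_1-\nu}(b')^{-s_2}.
\]
In particular, the series converges absolutely.

By (F4), $q_{a',b'}$ affects the block $I_a\times I_b$ of $\Lambda_1^{-1}\vartheta\Lambda_2^{-1}$ only if $a'\ge a$ and $b'\ge b$. Its contribution has norm $\lesssim(a'/a)^{1/2}(b'/b)^{1/2}\|q_{a',b'}\|_2$. Since $s_i>1/2$, these contributions add up to $O(a^{-s_1-\nu}b^{-s_2})$. This proves the first bound.

The parts with $2a',2b'\le N$ contribute nothing to $\mathcal F\vartheta-f$. By (F4) and A.2, each of the others contributes a function of $L^2$-norm
\[
\lesssim(1+a'/N)^{1/2}(1+b'/N)^{1/2}(a')^{-s_1}(b')^{-s_2}.
\]
Summing gives the second bound. $\Box$\\

\noindent{\bf Proof of Lemma \ref{lem:I}.} If $m>N/8$, then $L\asymp1$, and the variance of $z_{il}$ is $\lesssim\varepsilon^2$ by Lemma \ref{lem:cov}. Let $m\le N/8$ and put $Q=N/m\le N^\eta$. Then $\ell\gtrsim L$, $R\asymp N$, and
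\[
R-n_j\asymp n-n_j-1\asymp2^jm .
\]
By \eqref{tails}, Lemma \ref{lem:sig}, \eqref{slack} and the choice of $\eta$,
\begin{equation}\label{small}
\|\theta_r\|^2+\|\theta_c\|^2\lesssim m^{1-\gamma_2}+m^{1-\gamma_1}\lesssim\varepsilon^2N^{1-c_0},\qquad
\|\Delta\|_F^2\lesssim m^{2-\gamma_1-\gamma_2}\lesssim\varepsilon^2 .
\end{equation}
The vectors $u$ and $v$ are independent of $(U,V)$, and $H$ is a function of $(U,V)$. So, given $(U,V)$, the second moment of $y_0-y_r^\top Hy_c-\theta_0$ equals
\begin{equation}\label{four}
\rho^2\|I-\rho V^\top HU\|_F^2+\rho^2\|U^\top H^\top\theta_r\|^2+\rho^2\|V^\top H\theta_c\|^2+(\theta_r^\top H\theta_c)^2 .
\end{equation}
Let $H_j^0$ and $H^0$ denote $H_j$ and $H$ computed with $\Delta=0$.

\underline{The main term.} Given $V$, rotate $\RR^R$ so that, for each $j$, the first $n_j$ rows of $V$ span the first $n_j$ coordinate vectors. The matrix $U$ remains standard. Let $U_j$ consist of its first $n_j$ columns, and put $P_j=I-\rho V^\top H_j^0U$. The first $n_j$ columns of $P_j$ vanish. For $c>n_j$, its $c$-th column is $e_c-U_j^+Ue_c$, where the second vector is completed by zeros.

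Let $j'\le j$, so that $n_{j'}\ge n_j$. Then $U_{j'}^+U_j$ is the identity matrix completed by zero rows. Averaging first over the columns $Ue_c$ with $c>n_{j'}$, and then using (F2), we find
\[
\EE\langle P_j,P_{j'}\rangle=(R-n_{j'})\big[1+\EE\tr(U_j^\top U_j)^{-1}\big]
=\frac{(R-n_{j'})(n-1)}{n-n_j-1}\lesssim N2^{j'-j}.
\]
For $j=j'$ this is the classical formula for the prediction error of least squares; see Breiman and Freedman (1983). Summing over $j$ and $j'$ gives
\begin{equation}\label{mainterm}
\rho^2\,\EE\|I-\rho V^\top H^0U\|_F^2\lesssim\varepsilon^2/\ell .
\end{equation}

\underline{The remaining terms.} Apply (F1), with $t$ a small multiple of $m/\sqrt N$, to $U$, to $V$, to each $U_j$ and to the first $n_j$ rows of $V$. We obtain an event $\mathcal A_{il}$, determined by $(U,V)$, with $\Pr(\mathcal A_{il}^c)\lesssim\ell e^{-cm^2/N}$, on which
\[
\rho\|U\|+\rho\|V\|\lesssim\varepsilon,\qquad
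\max_j\|H_j^0\|\le\mathsf b:=\frac{CQ^2}{\varepsilon\sqrt N}.
\]
Since $m^2/N\ge\sqrt N$, the event $\mathcal A=\bigcap_{i,l}\mathcal A_{il}$ has the required probability.

By \eqref{small}, $\mathsf b\|\Delta\|\le1/2$. Hence $\|H_j\|\le2\mathsf b$ on $\mathcal A_{il}$. Any two matrices $M$ and $M_0$ of the same size and of full column rank satisfy
\[
M^+-M_0^+=-M^+(M-M_0)M_0^++M^+(M^+)^\top(M-M_0)^\top(I-M_0M_0^+).
\]
Thus $\|H-H^0\|_F\lesssim\mathsf b^2\|\Delta\|_F\lesssim Q^4/(\varepsilon N)$ on $\mathcal A_{il}$. On this event, by \eqref{small},
\begin{align*}
\rho^4\|V^\top(H-H^0)U\|_F^2&\lesssim\varepsilon^2Q^8N^{-2},\\
\rho^2\|U^\top H^\top\theta_r\|^2+\rho^2\|V^\top H\theta_c\|^2&\lesssim\varepsilon^2Q^4N^{-c_0},\\
(\theta_r^\top(H-H^0)\theta_c)^2&\lesssim\varepsilon^2Q^8N^{-2c_0}.
\end{align*}
The law of $H_j^0$ is invariant under right multiplication by orthogonal matrices. Therefore
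\[
\EE\big[(\theta_r^\top H_j^0\theta_c)^2\,\II(\|H_j^0\|\le\mathsf b)\big]
\le\mathsf b^2\|\theta_r\|^2\|\theta_c\|^2/n\lesssim\varepsilon^2Q^4N^{-2c_0}.
\]
Since $8\eta<\min(c_0,1)$, each of these four bounds is $\varepsilon^2$ times a negative power of $N$, and hence $\lesssim\varepsilon^2/L$. Together with \eqref{four} and \eqref{mainterm}, this proves the lemma. $\Box$\\

In Rule II the cutoff may be a small power of $N$, and $\Delta$ is then too large for the perturbation argument above. The next lemma replaces it.

\begin{lemma}\label{lem:nc}
Let $K=G+M$, where $G$ is a standard $n\times n'$ matrix and $M$ is deterministic. Suppose that $m=n-n'$ and $n'$ exceed a large absolute constant, and put $\phi=(m+\|M\|_F^2/n')/n'$. Then, for all $x\in\RR^{n'}$ and $h\in\RR^n$,
\[
\EE\|(K^+)^\top x\|^2\lesssim\frac{\|x\|^2}m,\qquad
\EE(x^\top K^+h)^2\lesssim\frac{\|h\|^2}{m^2}\big(\phi\|x\|^2+\phi^2\|Mx\|^2\big).
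\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:nc}.} After rotating and scaling, we may take $x=e_1$. Let $K'$ consist of the last $n'-1$ columns of $K$, and let $\Pi$ project onto the orthogonal complement of their span. Then $\Pi$ has rank $m+1$, it is independent of $Kx$, and
\[
(K^+)^\top x=\Pi Kx/\|\Pi Kx\|^2 .
\]
Given $\Pi$, the variable $\|\Pi Kx\|^2$ is a noncentral $\chi^2_{m+1}$, so it is stochastically larger than a central one. This proves the first bound. With the Cauchy--Schwarz inequality it also gives
\[
\EE\big[(x^\top K^+h)^2\mid\Pi\big]\lesssim m^{-2}\|\Pi h\|^2\big(1+\|\Pi Mx\|^2\big).
\]
It therefore suffices to prove that $\EE\|\Pi h\|^4\lesssim\phi^2\|h\|^4$ for every deterministic $h$.

Rotate $\RR^n$ and scale so that $h=e_1$. Let $\mathbf k^\top$ be the first row of $K'$, let $K_0$ consist of the other rows, and put $Z=(K_0^\top K_0)^{-1}$. Then $\|\Pi h\|^2=(1+\mathbf k^\top Z\mathbf k)^{-1}$. Whatever the mean of $\mathbf k$,
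\[
\EE\big[e^{-t\mathbf k^\top Z\mathbf k}\mid Z\big]\le\det(I+2tZ)^{-1/2}
\le\Big(1+(2t)^5\sum_{E\in\mathcal I}\det Z_{EE}\Big)^{-1/2}
\]
for any family $\mathcal I$ of five-element sets of column indices. Multiply by $t$, integrate over $t>0$ and apply Jensen's inequality. This gives
\[
\EE\big[\|\Pi h\|^4\mid Z\big]\lesssim\Big(\sum_{E\in\mathcal I}\det Z_{EE}\Big)^{-2/5}
\le|\mathcal I|^{-7/5}\sum_{E\in\mathcal I}(\det Z_{EE})^{-2/5}.
\]

At least $n'/3$ columns of $K_0$ have a mean of squared norm at most $2\|M\|_F^2/n'$. Let $\mathcal I$ consist of all five-element sets of such columns, so that $|\mathcal I|\gtrsim(n')^5$. For $E\in\mathcal I$, let $\Pi_E$ project onto the orthogonal complement of the columns of $K_0$ outside $E$. It has rank $m+5$, and $(Z_{EE})^{-1}$ is the Gram matrix of the vectors $\Pi_EK_0e_c$, $c\in E$. By Hadamard's inequality and the inequality between geometric and arithmetic means,
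\[
\EE(\det Z_{EE})^{-2/5}\le\frac15\sum_{c\in E}\EE\|\Pi_EK_0e_c\|^4\lesssim\big(m+\|M\|_F^2/n'\big)^2 .
\]
Thus $\EE\|\Pi h\|^4\lesssim\phi^2$. $\Box$\\

\noindent{\bf Proof of Lemma \ref{lem:II}.} Here $n-n'=n'-R=m$ and $n'\asymp N$. Put
\[
\Sigma=\rho^2VV^\top+\tau^2I,\qquad
\omega^2=\min_{\zeta'\in\RR^{n'}}\big\{\rho^2\|v-V^\top\zeta'\|^2+\tau^2\|\zeta'\|^2\big\},
\]
and let $\zeta$ be the minimizer. Given $(V,v)$, the rows of $(\rho Uv,\ \rho UV^\top+\tau W)$ are independent and identically distributed centered Gaussian vectors. The regression of their first coordinate on the others has coefficient $\zeta$ and residual variance $\omega^2$. So there are a standard matrix $G$ and a standard vector $\mathbf g$, independent of each other and of $(V,v,u)$, such that
\[
\rho UV^\top+\tau W=G\Sigma^{1/2},\qquad\rho Uv=G\Sigma^{1/2}\zeta+\omega\mathbf g .
\]
Define
\[
M=\Delta\Sigma^{-1/2},\quad K=G+M,\quad h=\theta_c-\Delta\zeta,\quad
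x'=\Sigma^{-1/2}\theta_r,\quad x''=\rho\Sigma^{-1/2}Vu,\quad x=x'+x'' .
\]
Then $H=\Sigma^{-1/2}K^+$ and $y_c=(D+\tau W)\zeta+h+\omega\mathbf g$. Therefore
\begin{equation}\label{decomp}
y_0-y_r^\top Hy_c-\theta_0=\rho u^\top(v-V^\top\zeta)-\theta_r^\top\zeta-\omega\,x^\top K^+\mathbf g-x^\top K^+h .
\end{equation}

Write $Z\prec t$ if $\|Z\|_{L^8}\lesssim t$. Taking $\zeta'=V(V^\top V)^{-1}v$ gives $\tau^2\|\zeta\|^2\le\omega^2\le\tau^2v^\top(V^\top V)^{-1}v$. By (F2) and $\kappa\lesssim\varepsilon$,
\[
\omega^2\prec\frac{\kappa^2m}N,\qquad\|\zeta\|^2\prec\frac Nm,\qquad
\tr\Sigma^{-1}\le\frac m{\tau^2}+\frac{\tr(V^\top V)^{-1}}{\rho^2}\prec\frac{N^2}{m\kappa^2}.
\]
The laws of $\zeta$ and $\Sigma$ are invariant under rotations of $\RR^{n'}$. For a deterministic matrix $E$ and a uniformly distributed unit vector $o\in\RR^{n'}$, one has $\|Eo\|^2\prec\|E\|_F^2/N$. By Minkowski's inequality, it follows that
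\[
\|E\zeta\|^2\prec\|E\|_F^2/m,\qquad\|E\Sigma^{-1/2}\|_F^2\prec N\|E\|_F^2/(m\kappa^2).
\]
Also, given $V$, the vector $x''$ is centered Gaussian with covariance at most $I$. Since $\sd\lesssim1$, we obtain
\begin{gather*}
(\theta_r^\top\zeta)^2\prec\kappa^2\sr,\qquad\|h\|^2\prec\kappa^2(m\sfc+1),\qquad
\|M\|_F^2\prec N\sd,\qquad\phi\prec m/N,\\
\|x'\|^2\prec N\sr,\qquad\|x''\|^2\prec N,\qquad\|Mx''\|^2\prec N\sd .
\end{gather*}

The first two terms of \eqref{decomp} have second moments at most $\EE\omega^2\lesssim\kappa^2$ and $O(\kappa^2\sr)$. For the other two, apply Lemma \ref{lem:nc} given $(V,v,u)$, use $\|Mx'\|\le\|M\|_F\|x'\|$, and then apply H\"older's inequality to products of at most five factors. The third term has second moment $\lesssim\EE\,\omega^2\|x\|^2/m\lesssim\kappa^2(1+\sr)$. The fourth has second moment
\[
\lesssim\kappa^2(m\sfc+1)\Big(\frac{1+\sr}m+\sd\,\sr+\frac\sd N\Big)
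\lesssim\kappa^2\big[(1+\sr)(1+\sfc)+m\,\sr\,\sfc\,\sd\big].
\]
The normalizing factor in \eqref{est} is bounded by Lemma \ref{lem:cov}. $\Box$\\

\noindent{\bf Proof of Theorem \ref{th:up}.} It suffices to take $p=2$. The projection that defines $\widehat f$ does not increase the loss and makes it bounded, so the event $\mathcal A^c$ of Lemma \ref{lem:I} contributes $o(\delta^2)$. The points $(N,1)$ and $(1,N)$ are feasible in \eqref{delta}, so $\|\mathcal F\vartheta-f\|_2\lesssim\delta$ by Lemma \ref{lem:sig}. By \eqref{loss}, it remains to bound the sum over dyadic $a,b$ of
\[
\mathcal E(a,b)=a^{\beta_1-1}b^{\beta_2-1}\sum_{i\in I_a,\ l\in I_b}\EE\big[(\widehat\vartheta_{il}-\vartheta_{il})^2\,\II(\mathcal A)\big].
\]

\underline{Single blocks.} If the block is estimated by Rule I or by zero, Lemmas \ref{lem:I} and \ref{lem:sig} give $\mathcal E(a,b)\lesssim e_T(a,b)$.

Suppose that it is estimated by Rule II. Then $m\asymp k>T^{1/\gamma_1}$, so $m$ is large and $\kappa^2=m^{-\gamma_1}\lesssim1/T\lesssim\varepsilon^2$. By \eqref{tails} and Lemma \ref{lem:sig}:
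\begin{itemize}
\item $\sd\lesssim m^{1-\gamma_2}\le1$;
\item $\sr$ is bounded by a function of $i$ whose average over $I_a$ is $\lesssim a^{-\gamma_1}m^{\gamma_1-\gamma_2}$;
\item $\sfc$ is bounded by a function of $l$ whose average over $I_b$ is $\lesssim b^{-\gamma_2}\le1$.
\end{itemize}
Lemma \ref{lem:II} now gives
\[
\mathcal E(a,b)\lesssim a^{\beta_1}b^{\beta_2}\big[m^{-\gamma_1}+a^{-\gamma_1}m^{-\gamma_2}+a^{-\gamma_1}b^{-\gamma_2}m^{2-2\gamma_2}\big]\le e'(a,b).
\]
The last step uses $2\gamma_2-2\ge2s_2$, which is the condition $s_2+\beta_2\ge1$.

\underline{A summation bound.} Define
\[
J_T(a_0,b)=b^{-2s_2}\max\big\{a_0,(Tb^{-\gamma_2})^{1/\gamma_1}\big\}^{-2s_1}.
\]
This is the maximum of $a^{-2s_1}b^{-2s_2}$ over $a\ge a_0$ with $a^{\gamma_1}b^{\gamma_2}\ge T$. By \eqref{order} it is nonincreasing in $b$. Hence
\[
\delta^2=\max\{J_T(k,1),\ J_T(1,k)\},
\]
which also verifies \eqref{explicit}.

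For fixed $b$, the terms $e_T(a,b)$ increase geometrically in dyadic $a$ up to $(Tb^{-\gamma_2})^{1/\gamma_1}$ and decrease geometrically afterwards. So $\sum_{a\ge a_0}e_T(a,b)\lesssim J_T(a_0,b)$. Doubling $b$ multiplies $J_T(a_0,b)$ by at most $2^{-2\gamma_2(s_2/\gamma_2-s_1/\gamma_1)}$, and by exactly $2^{-2s_2}$ once $b\ge T^{1/\gamma_2}$. Consequently
\begin{equation}\label{sum}
\sum_{a\ge a_0,\ b\ge b_0}e_T(a,b)\lesssim J_T(a_0,b_0)(\ln N)^\chi .
\end{equation}
The same bound holds with $m^{\gamma_1}$ in place of $T$.

\underline{Case 1: $k\le T^{1/\gamma_1}$.} Here $J_T(1,1)=\delta^2$, and \eqref{sum} with $a_0=b_0=1$ gives the claim.

\underline{Case 2: $k>T^{1/\gamma_1}$.} Since $m\asymp k$, one has $J_T(m,1)+J_T(1,m)\lesssim\delta^2$. By \eqref{sum}, the blocks with $\max(a,b)\ge m$ contribute $O(\delta^2(\ln N)^\chi)$. For the other blocks, the choice of the rule gives
\[
\mathcal E(a,b)\lesssim\min\{e_T(a,b),e'(a,b)\}
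\le e_{m^{\gamma_1}}(a,b)+(b/m)^{\beta_2}e_T(a,m)+e_T(a,bm),
\]
where we took the minimum of $e_T(a,b)$ with each of the three terms of $e'(a,b)$ separately. By \eqref{sum}, the sum of the right-hand side over $a,b<m$ is
\[
\lesssim\big[m^{-2s_1}+J_T(1,m)\big](\ln N)^\chi\lesssim\delta^2(\ln N)^\chi .\qquad\Box
\]

\end{document}
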